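\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Capacity of Some Index Coding Problems with Symmetric Neighboring Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single unicast index coding problem with symmetric neighboring interference, $K$ messages are arranged in a cycle. Each receiver wants one of them and knows all the others except the $D$ that follow it and the $U$ that precede it, where $0\le D<K$. Vaddi and Rajan proved that for $U=\gcd(K,D+1)-1$ the capacity is $1/(D+1)$, and that the $K\times(D+1)$ adjacent independent row (AIR) matrix achieves it over every field. In this work we give a short, self-contained proof of both statements. We view the matrix as a rectangle tiled by squares and reflect each square in its diagonal. One application of the pigeonhole principle then shows that every receiver can decode by successive subtraction. The proof needs no linear algebra, no reduction to smaller matrices and no case analysis of the receivers.
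\end{abstract}

\section{Introduction and Background}
\label{sec1}

Index coding, introduced by Birk and Kol \cite{BiK}, asks how few symbols a transmitter must broadcast over a noiseless channel when its receivers already hold some of the messages. In a single unicast index coding problem (SUICP) there are $K$ messages $x_0,\ldots,x_{K-1}$ from an alphabet $\mathcal{A}$, and $K$ receivers $R_0,\ldots,R_{K-1}$. Receiver $R_k$ wants $x_k$ and holds a set $\mathcal{K}_k$ of other messages, its \textit{side-information}. An index code is a map on $\mathcal{A}^K$, linear or not, whose value together with $\mathcal{K}_k$ determines $x_k$ for every $k$.

Let $\beta_t$ be the least number of bits that an index code must send when $|\mathcal{A}|=2^t$. The broadcast rate \cite{BKL} and the capacity are
\[
\beta=\inf_t\frac{\beta_t}{t}
\qquad\text{and}\qquad
C=\frac{1}{\beta}.
\]

The SUICP with symmetric neighboring interference (SNI-SUICP) has integer parameters $0\le D<K$ and $U\ge0$. Its side-information $\mathcal{K}_k$ consists of all the messages other than
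\begin{equation}
\label{unknown}
x_{k-U},\ldots,x_{k-1},\ x_k,\ x_{k+1},\ldots,x_{k+D},
\end{equation}
with subscripts read modulo $K$. The problem arises in topological interference management, which Jafar \cite{Jaf} related to index coding.

Maleki \textit{et al.} \cite{MCJ} proved the outer bound $C\le 1/(D+1)$, and showed for $U\le D$ that it is attained as $K\to\infty$. Blasiak \textit{et al.} \cite{BKL} obtained $C=\lfloor K/2\rfloor/K$ for $U=D=1$. Vaddi and Rajan \cite{VaR} showed that the outer bound is attained for finite $K$ when $U=\gcd(K,D+1)-1$. Their code works over every field and is generated by the adjacent independent row (AIR) matrix of \cite{VaR1}. Their proof locates the submatrices through the quotients and remainders of Euclid's algorithm. It then uses three formulas for distances between the $1$s, two of them proved in \cite{VaR2}, to treat four classes of receivers.

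The shortest earlier route known to us combines two other papers. In \cite[Theorem 1]{VaR3}, Vaddi and Rajan split the messages into residue classes modulo $\gcd(K,D+1)$ and encode each class with a smaller AIR matrix. This reduces the problem to the fact that in an AIR matrix with $n$ columns, any $n$ cyclically adjacent rows are linearly independent. Hollmann and Tolhuizen \cite[Section 2]{HoT} had proved that fact for the transposed matrix, in work on burst erasures. They use a duality lemma for information sets, two rules for enlarging a matrix, and an induction on its size. Over a large field a Vandermonde matrix can be used on each class instead. That gives the value of $C$, but neither a scalar code over every field nor the statement about AIR matrices.

\subsection{Contributions}
This paper contributes the following.
\begin{itemize}
\item We reprove both theorems of \cite{VaR}, with the same encoding matrix and without assuming any earlier result. The duality and the induction of \cite{HoT} are replaced by a reflection (Lemma \ref{lemma2}) and a count (Lemma \ref{lemma3}), applied directly to the given matrix.
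\item The proof is itself a decoding procedure. For $U\le\gcd(K,D+1)-1$, every receiver decodes by subtraction alone, so the messages may lie in any abelian group.
\end{itemize}

Several ingredients are borrowed. The use of residue classes is from \cite{VaR3}. Solving for one unknown at a time is the peeling decoder of erasure coding \cite{LMSS}, and the count in Lemma \ref{lemma3} is a form of the standard argument that a forest has leaves. The converse is the acyclic-set argument of \cite{BBJK}, as in \cite{MCJ}. We have not seen the reflection argument in earlier work.

Throughout, $0\le D<K$ and $g=\gcd(K,D+1)$, and $[a:b]$ denotes $\{a,a+1,\ldots,b\}$.

Section \ref{sec2} describes AIR matrices and states three lemmas about them. Section \ref{sec3} contains the coding theorem and the capacity, and Section \ref{sec4} closes the paper. Two short appendices prove the lemmas and the coding theorem.

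\section{AIR Matrices and Their Properties}
\label{sec2}

Rows are numbered $0,\ldots,K-1$ from the top and columns $0,\ldots,D$ from the left. The cell in row $i$ and column $j$ is written $(i,j)$.

\begin{definition}
\label{def1}
Start with an unfilled $K\times(D+1)$ rectangle. Place the largest identity matrix that fits in the upper left corner of the unfilled part, and repeat until nothing is unfilled. The result is the \textit{AIR matrix} $\mathbf{L}$. The identity matrices placed are its \textit{blocks}.
\end{definition}

Each block takes up the whole width or the whole height of the unfilled part. That part is therefore always a rectangle in the lower right corner. This is the classical picture of Euclid's algorithm as a tiling by squares, and Example \ref{ex1} shows an instance. The algorithm in \cite{VaR} lays the same blocks in the same places, taking a run of equal blocks at each step.

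\begin{lemma}
\label{lemma1}
The AIR matrix has the following properties.
\begin{itemize}
\item[(i)] A $1$ with another $1$ anywhere below it in its column is the rightmost $1$ of its row.
\item[(ii)] If $\mathbf{L}(i,j)=1$, then $i\equiv j\pmod g$.
\end{itemize}
\end{lemma}

For $k\in[0:K-1]$, the \textit{window} $W_k$ is the set of rows $k,k+1,\ldots,k+D$, taken modulo $K$.

\begin{lemma}
\label{lemma2}
If $S\subseteq W_k$, then at least $|S|$ columns of $\mathbf{L}$ have a $1$ in some row of $S$.
\end{lemma}

\begin{lemma}
\label{lemma3}
If $S\subseteq W_k$ is nonempty, then some column of $\mathbf{L}$ has exactly one $1$ in the rows of $S$.
\end{lemma}

The three lemmas are proved in Appendix A.

\section{Optimal Index Coding for SNI-SUICP with AIR Matrices}
\label{sec3}

Let the alphabet be a field or, more generally, an abelian group. The transmitter sends the $D+1$ symbols
\begin{equation}
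\label{code}
[c_0~c_1~\ldots~c_D]=[x_0~x_1~\ldots~x_{K-1}]\,\mathbf{L}.
\end{equation}
Thus $c_j$ is the sum of the messages $x_i$ with $\mathbf{L}(i,j)=1$. The next two theorems, with $U=g-1$, are Theorems 1 and 2 of \cite{VaR}.

\begin{theorem}
\label{thm1}
Let $0\le D<K$ and $0\le U\le\gcd(K,D+1)-1$. Over every field, and indeed over every abelian group, the $K\times(D+1)$ AIR matrix is an encoding matrix for the SNI-SUICP. That is, each receiver $R_k$ can recover $x_k$ from \eqref{code} and its side-information.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}
\label{thm2}
For $0\le D<K$ and $0\le U\le\gcd(K,D+1)-1$, the SNI-SUICP has capacity $1/(D+1)$.
\end{theorem}
\begin{proof}
Theorem \ref{thm1} over $\mathbb{F}_{2^t}$ gives $\beta_t\le t(D+1)$.

Conversely, take any index code for $t$-bit messages and fix the values of $x_{D+1},\ldots,x_{K-1}$. For $k\in[0:D]$, the side-information of $R_k$ contains none of $x_k,\ldots,x_D$, by \eqref{unknown}. Hence the decoders of $R_0,R_1,\ldots,R_D$, applied in this order, recover $x_0,x_1,\ldots,x_D$ from the codeword. So there are at least $2^{t(D+1)}$ codewords, and $\beta_t\ge t(D+1)$. It follows that $\beta=D+1$.
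\end{proof}

\begin{remark}
The independence of the rows in a window, proved in \cite{HoT,VaR1}, is a consequence of our argument. Given a nontrivial linear combination of those rows, apply Lemma \ref{lemma3} to the rows with nonzero coefficients. The combination is nonzero in the column obtained.
\end{remark}

\begin{remark}
The decoder in Appendix B uses at most $(D+1)/g$ code symbols. The remarks in \cite{VaR} also count, receiver by receiver, the symbols and side-information used by the decoder given there. Neither theorem needs those counts, and we do not rederive them.
\end{remark}

\begin{example}
\label{ex1}
Let $K=8$, $D=4$ and $U=0$. The blocks are $\mathbf{I}_5,\mathbf{I}_3,\mathbf{I}_2,\mathbf{I}_1,\mathbf{I}_1$, and
\[
\mathbf{L}=\left[\begin{array}{ccccc}
\boxed{1}&0&0&0&0\\
0&1&0&0&0\\
0&0&1&0&0\\
0&0&0&1&0\\
0&0&0&0&\boxed{1}\\ \hline
1&0&\multicolumn{1}{c|}{0}&\boxed{1}&0\\
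0&1&\multicolumn{1}{c|}{\boxed{0}}&0&1\\ \cline{4-5}
0&\boxed{0}&\multicolumn{1}{c|}{1}&\multicolumn{1}{c|}{1}&1
\end{array}\right].
\]
The boxes show the cells marked in the proof of Lemma \ref{lemma2} for $W_4=\{4,5,6,7,0\}$. Reflecting the blocks exchanges $(6,2)$ with $(7,1)$ and fixes the other three marks. Rows $4,5,6,7,0$ thereby receive the distinct columns $4,3,1,2,0$, and each row has a $1$ in its column.

Receiver $R_4$ knows $x_1,x_2,x_3$. It finds $x_6$ from $c_1=x_1+x_6$ and $x_7$ from $c_2=x_2+x_7$, and then $x_4$ from $c_4=x_4+x_6+x_7$.
\end{example}

\begin{example}
Let $K=33$, $D=20$ and $U=2$, as in \cite[Example 2]{VaR}, so that $g=3$. The blocks are $\mathbf{I}_{21}$, $\mathbf{I}_{12}$, $\mathbf{I}_9$ and three copies of $\mathbf{I}_3$. Receiver $R_{12}$ lacks $x_{10},\ldots,x_{32}$. It uses only code symbols whose subscripts are multiples of $3$, and $x_{10},x_{11}$ occur in none of these. It finds $x_{21}$ from $c_0=x_0+x_{21}$ and $x_{30}$ from $c_9=x_9+x_{30}$, and then $x_{12}$ from $c_{12}=x_{12}+x_{21}+x_{30}$.
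\end{example}

\section{Discussion}
\label{sec4}

We have derived the capacity of the SNI-SUICP for $U\le\gcd(K,D+1)-1$ from three visible features of the AIR matrix. Its blocks are squares, each block touches the right or the bottom edge, and the corners of the blocks are aligned to multiples of $g$. We end with two comments.
\begin{itemize}
\item The proof of Lemma \ref{lemma2} uses only the first feature. It holds for any tiling of the rectangle by identity matrices.
\item For $U\ge g$, interference from before the wanted message can fall in the receiver's own residue class. Our argument does not determine the capacity in that range.
\end{itemize}

\section*{APPENDIX A}

\subsection*{Proof of Lemma \ref{lemma1}}
(i) A block spans the width or the height of the unfilled rectangle, so it touches the right edge or the bottom edge of $\mathbf{L}$. In a block touching the right edge, no $1$ has a $1$ to its right. In a block touching the bottom edge, no $1$ has a $1$ below it.

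(ii) The sides of the unfilled rectangle start as $K$ and $D+1$, and each step subtracts one side from the other. They therefore remain multiples of $g$, and so do both coordinates of its upper left cell $(a,b)$. The block placed there has its $1$s in the cells $(a+u,b+u)$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lemma2}}
Mark the cells $(i,j)$ with
\[
i+j\equiv k+D\pmod K.
\]
Every column contains exactly one marked cell. Every row of $W_k$ contains one too, since row $k+d$ is marked in column $D-d$.

Now reflect each block in its own diagonal. In the block with upper left cell $(a,b)$, this is the map
\[
(a+u,\ b+v)\longmapsto(a+v,\ b+u).
\]
The reflection permutes the cells and preserves the sum of the coordinates. It therefore sends the $|S|$ marked cells in the rows of $S$ to $|S|$ distinct marked cells, which lie in $|S|$ distinct columns. Each of these columns has a $1$ in a row of $S$: a cell in row $a+u$ is sent to column $b+u$, and $\mathbf{L}(a+u,b+u)=1$. \hfill$\square$

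\subsection*{Proof of Lemma \ref{lemma3}}
Suppose that every column with a $1$ in the rows of $S$ has at least two $1$s in those rows. In each such column, select the uppermost of them. By Lemma \ref{lemma2}, at least $|S|$ entries are selected.

Each selected $1$ has another $1$ below it in a row of $S$. So it is not in the bottom row of $S$, and by Lemma \ref{lemma1}(i) it is the rightmost $1$ of its row. Thus the bottom row of $S$ holds no selected entry and every other row of $S$ holds at most one. At most $|S|-1$ entries are selected, a contradiction. \hfill$\square$

\section*{APPENDIX B}

\subsection*{Proof of Theorem \ref{thm1}}
Fix $k$. Let $S$ be the set of rows $i\equiv k\pmod g$ for which $R_k$ does not yet know $x_i$. By \eqref{unknown}, the messages unknown at the start are the $x_{k+d}$ with $-U\le d\le D$. Since $g$ divides $K$, such a message has its row in $S$ only if $g$ divides $d$. As $U<g$, this forces $d\ge0$. Hence $S\subseteq W_k$.

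While $S$ is nonempty, Lemma \ref{lemma3} gives a column $j$ with exactly one $1$ in the rows of $S$, say in row $i$. By Lemma \ref{lemma1}(ii), every message in $c_j$ has its subscript congruent to $j\equiv i\equiv k\pmod g$. So $x_i$ is the only term of $c_j$ that $R_k$ does not know. The receiver obtains $x_i$ by subtracting the other terms, and $i$ leaves $S$. After at most $(D+1)/g$ such steps $S$ is empty, and $R_k$ knows $x_k$. \hfill$\square$

\end{document}
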